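# Identifiability of Direct Causes from Pairwise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the distribution of two variables reveal whether one is a direct cause of the other, when the rest of the system is hidden? Identifiability results for functional models restrict the form of the equations, and they pass from two variables to many by conditioning on the remaining ones. We prove a result that needs neither device. The mechanisms are arbitrary smooth functions with polynomially bounded derivatives. Hidden confounders, hidden mediators, feedback and smooth selection are allowed. We require that the mechanism of the effect attains a critical point, and we exclude a Lebesgue null set of its affine coefficients. Then $X_i$ is a direct cause of $X_j$ if and only if the distributions of $X_j$ in separate strata of $X_i$ have no singularity in common. Hence the pairwise marginals determine the graph among the observed variables. In acyclic models, the decay of characteristic functions also gives the number of hidden parents. We conclude with a consistent algorithm that uses no conditional independence test.

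## 1 Introduction

Conditional independences determine a causal graph only up to Markov equivalence. For a single dependent pair of variables they leave every causal explanation open.

Functional models can do better. The direction between two variables is generically identifiable if the equation is linear [Shimizu et al., 2006], additive in the noise [Hoyer et al., 2009], post-nonlinear [Zhang and Hyvärinen, 2009] or of location-scale form [Immer et al., 2023]. Peters et al. [2011] showed how to lift such results to whole graphs, through *identifiable functional model classes* (IFMOCs). Their argument remains the standard route to multivariate identifiability [Peters et al., 2014, Xia et al., 2026]. It applies the bivariate result after conditioning on other variables. It therefore uses the full joint distribution, and it assumes acyclicity, causal sufficiency and absence of selection.

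These three assumptions have been relaxed for particular forms of equations [Hoyer et al., 2008, Mooij et al., 2011, Zhang et al., 2016, Maeda and Shimizu, 2021]; see Ni [2026] for a survey. For unrestricted mechanisms, Bayesian methods perform well [Mooij et al., 2010, Dhir et al., 2024], with guarantees that allow a positive probability of error [Dhir et al., 2025]. Some restriction of form appears unavoidable, because every distribution has a functional model in every order.

That universal model need not be smooth, however. Let $X,N_M,N_Y$ be independent standard normal variables and compare

$$Y=X^2+N_Y^2\qquad\text{with}\qquad M=(X+N_M)/\sqrt2,\quad Y=M^2+N_Y^2 .\tag{1}$$

In both models the density of $Y$ jumps at $0$, the value of the mechanism at its critical point. In the first model, the jump is produced only by units with $X\approx0$. In the second it is produced by units with $M\approx0$, and these occur in every stratum of $X$. A singularity of the effect thus pins down its direct causes, while other variables remain free. We prove that this is a general law.

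Singularities produced by critical points are familiar in physics [Van Hove, 1953]. The closest causal ideas we know are due to Daniušis et al. [2010], who use that the density of an effect is large where a deterministic mechanism is flat, and Caetano [2015], who tests exogeneity at a bunching point. Perturbing a function by a linear term is a classical device of Morse theory, and our quantitative version rests on a theorem of Yomdin [1983].

Section 2 states the results and discusses their assumptions. Section 3 contains the proofs, Section 4 the algorithm and Section 5 examples.

## 2 Identifiability Results

Let $(X_v)_{v\in\mathbf V}$ be a finite family of real random variables, any of which may be hidden.

**Problem** *Decide from $\mathbb P^{(X_i,X_j)}$ alone whether the causal graph on $\mathbf V$ contains the arrow $i\to j$.*

### 2.1 Smooth Functional Models

A $C^\infty$ map between Euclidean spaces is *tempered* if it and each of its derivatives are bounded by a polynomial, which may depend on the derivative. Compositions of tempered maps are tempered.

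**Definition 1** A *smooth functional model* consists of equations
$$X_v=f_v(X_{\mathbf{PA}_v},N_v),\qquad \mathbf{PA}_v\subseteq\mathbf V\setminus\{v\},\quad v\in\mathbf V,$$
such that

- each $f_v$ is tempered;
- the noise vectors $N_v$ together form a vector $N\in\mathbb R^m$ with a strictly positive Schwartz density $q$;
- for each $n\in\mathbb R^m$ the equations have exactly one solution $X(n)$, and $n\mapsto X(n)$ is tempered.

Its graph has an arrow $i\to v$ if $i\in\mathbf{PA}_v$.

The graph may have cycles; if it has none, the last condition is automatic. The noise variables may be dependent. This also covers selection: retaining each unit with a positive tempered probability $w(X,N)$ only changes $q$ into another positive Schwartz density.

**Notation:** We fix a target $j$ and write $f=f_j$, $Z=(X_{\mathbf{PA}_j},N_j)\in\mathbb R^k$ with $k\ge1$, and $Y=X_j=f(Z)$. We regard $Z$ and $Y$ as functions of $n$. For a matrix $B$ let $\sigma(B)=\min_{|v|=1}|B^\top v|$. The letters $c,C$ denote positive constants that may change from line to line.

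**Definition 2** The target $j$ is *admissible* if the following hold.

- After replacing the $j$th equation by $X_j=t$, the system has exactly one solution $X^{(j)}(t,n)$, which is tempered in $(t,n)$.
- For almost every $t$, the vector $\big((X^{(j)}_v(t,N))_{v\ne j},N_j\big)$ has a Lebesgue density.

The second condition excludes deterministic relations. In an acyclic model, $j$ is admissible whenever $f_v(x,N_v)$ has a density for all $x$ and all $v\neq j$.

**Definition 3 (General Position)** The target $j$ is *in general position* if:

**(G1)** There is a $C$ such that, whenever $Z(n)\ne Z(n')$,
$$|Y(n)-Y(n')|+|\nabla Y(n)|+|\nabla Y(n')|\ \ge\ \Big(2+|n|+|n'|+\frac1{|Z(n)-Z(n')|}\Big)^{-C}.$$

**(G2)** At each critical point $z^*$ of $f$ the Hessian is nonsingular, and there is a $C=C(z^*)$ with
$$|Z(n)-z^*|+\sigma(DZ(n))\ge(2+|n|)^{-C}\quad\text{for all }n.$$

**(G3)** If $z^*$ is a critical point of $f$ and $\{n:Z(n)=z^*\}$ is nonempty, then no $X_i$ with $i\notin\mathbf{PA}_j\cup\{j\}$ is constant on this set.

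These conditions exclude only coincidences. For $b\in\mathbb R^{k+1}$ put
$$f^b(z)=f(z)+b_0+b_1z_1+\dots+b_kz_k .$$

**Theorem 1** *Let $j$ be an admissible target in a smooth functional model. For Lebesgue almost every $b$, if replacing $f$ by $f^b$ yields a smooth functional model, then $j$ is in general position in that model. The null set does not depend on $q$.*

Only $k+1$ numbers have to be generic. The nonlinear part of $f$, the other mechanisms and the noise density are arbitrary.

### 2.2 Identifiability from Pairs

**Assumption 1 (Critical Point)** *The target $j$ is in general position, and $\nabla f(Z(n))=0$ for some $n$.*

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and let $\psi(u)=\int\chi(\omega)e^{\mathrm i\omega u}d\omega$. For $\lambda\ge3$ and $h=1/\log\lambda$ define

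$$T_\lambda(x,t)=\mathbb E\Big[\varphi\Big(\frac{X_i-x}{h}\Big)\,\psi\big(\lambda(X_j-t)\big)\Big],$$

$$S_\lambda(i,j)=\sup_{t\in\mathbb R,\ |x-x'|\ge3h}\ \min\{|T_\lambda(x,t)|,\ |T_\lambda(x',t)|\}.$$

All moments of $\psi$ vanish. Hence $T_\lambda(x,t)$ measures how singular the distribution of $X_j$ is at $t$ within the stratum $X_i\approx x$. The statistic $S_\lambda$ measures singularities that two strata share. It depends only on $\mathbb P^{(X_i,X_j)}$.

Our main result is the following dichotomy.

**Theorem 2** *Consider a smooth functional model and $i\ne j$.*

*(a) If $j$ is in general position and $i\in\mathbf{PA}_j$, then $S_\lambda(i,j)=O(\lambda^{-r})$ for every $r$.*

*(b) If $j$ satisfies Assumption 1 and $i\notin\mathbf{PA}_j$, then $S_\lambda(i,j)\ge c\,\lambda^{-k/2}(\log\lambda)^{-m}$ for all large $\lambda$.*

**Corollary 1** *If every observed variable satisfies Assumption 1, the pairwise marginals determine all arrows between observed variables. Each pair may be sampled under its own selection mechanism.*

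The singularities need not be present in the recorded variable.

**Corollary 2** *Let $j$ satisfy Assumption 1, and let $U$ be a centred Gaussian variable of unknown variance, independent of $N$. Then the law of $(X_i,X_j+U)$ determines whether $i\in\mathbf{PA}_j$.*

Here $U$ may be measurement error. Since $N_j$ may have dimension zero, $U$ may also be the noise of a Gaussian additive noise equation, provided $X_i$ is a non-descendant.

Peters et al. [2011] expected that a model class will not fit the data only in a wrong order. Under Assumption 1 this holds for all smooth, nowhere deterministic equations at once. The competing equation need not be generic.

**Theorem 3** *Let $j$ satisfy Assumption 1, let $i\in\mathbf{PA}_j$, and let $j\in\mathbf S\subseteq\mathbf V\setminus\{i\}$. Let $g$ be tempered, and let $U$ be independent of $X_{\mathbf S}$ with all moments finite. Suppose there is no $x$ for which $g(x,U)$ is almost surely constant. Then $(X_{\mathbf S},X_i)$ and $(X_{\mathbf S},g(X_{\mathbf S},U))$ have different laws.*

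Consequently, if an acyclic model with such equations and independent noise induces the observed distribution, then $i$ is an ancestor of $j$ in its graph. Otherwise we could take for $\mathbf S$ the non-descendants of $i$ in that graph.

### 2.3 Identifiability of Hidden Causes

Call a nonempty set $\mathbf A\subseteq\mathbf V$ an *antichain* if no directed path joins two of its elements. Let $Z_{\mathbf A}\in\mathbb R^{k_{\mathbf A}}$ list, without repetition, the arguments of the $f_v$ with $v\in\mathbf A$. Then $Y_{\mathbf A}=\sum_{v\in\mathbf A}X_v$ equals $f_{\mathbf A}(Z_{\mathbf A})$, where $f_{\mathbf A}=\sum_{v\in\mathbf A}f_v$. Put
$$W_\lambda(\mathbf A)=\frac1\lambda\int_\lambda^{2\lambda}\big|\mathbb E\,e^{\mathrm i\omega Y_{\mathbf A}}\big|^2d\omega .$$

**Theorem 4** *Take an acyclic smooth functional model in which every $N_v$ has dimension at least one, and add an affine function to each mechanism. For almost all coefficients the following holds in the resulting model. If $\mathbf A$ is an antichain and $\nabla f_{\mathbf A}(Z_{\mathbf A}(n))=0$ for some $n$, then*
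$$k_{\mathbf A}=-\lim_{\lambda\to\infty}\frac{\log W_\lambda(\mathbf A)}{\log\lambda}.\tag{2}$$

**Corollary 3** *Suppose all $N_v$ are scalar and (2) holds for the sets involved.*

*(i) The law of $X_j$ determines the number of its parents. Under Assumption 1, the pairwise marginals determine how many of them are hidden.*

*(ii) If $\{i,j\}$ is an antichain, $\mathbb P^{(X_i,X_j)}$ determines the number of common parents.*

*(iii) If the observed variables form an antichain, their joint law determines the bipartite graph between them and their hidden parents, up to relabelling the parents.*

### 2.4 Discussion of the Assumptions

**General position.** This condition plays the role that faithfulness plays in linear models: it fails on a null set of coefficients, and some such condition is necessary (Example 1). It holds almost surely whenever the affine part of the mechanism has a density given everything else.

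**Critical point.** This is the substantive restriction. It prescribes no form of equation, but it excludes mechanisms with a nowhere vanishing partial derivative. Our results therefore complement those on linear and post-nonlinear models and do not contain them. The assumption cannot simply be dropped (Example 2).

**Violations.** Theorem 2(a) needs no critical point. In general position, a shared singularity therefore always rules out an arrow. If $X_j$ shows no singularity, Assumption 1 is refuted and one can abstain. If $X_j$ only inherits singularities from its ancestors, the criterion may return too many parents.

**Relation to IFMOCs.** The IFMOC theorem reduces a graph to bivariate *conditional* distributions within a restricted class. Theorem 2 reduces it to bivariate *marginal* distributions, which is why hidden variables do no harm.

## 3 Proof

We use four lemmata, whose proofs are in the appendix.

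**Lemma 1** *Let $\Omega\subseteq\mathbb R^d$ be open and $\rho:\Omega\to[2,\infty)$. Suppose that for every $R\ge2$ the set $\{\rho\le R\}$ is covered by at most $R^C$ closed balls of radius at most one that lie in $\{\rho\le R^C\}$. Let $\Phi:\Omega\to\mathbb R^p$ be smooth with $|\partial^\alpha\Phi|\le\rho^{C_\alpha}$ for all $\alpha$. Then for almost every $y\in\mathbb R^p$ there is a $C'$ with*
$$|\Phi-y|+\sigma(D\Phi)\ge\rho^{-C'}\quad\text{on }\Omega .$$

A family of smooth functions $a_R$ on $\mathbb R^m$, $R\ge2$, is *moderate* if $a_R$ is supported in $\{|n|\le2R\}$ and $|\partial^\alpha a_R|\le R^{C_\alpha}$ for all $\alpha$. It may depend on further parameters. The bounds below are uniform in these parameters whenever the hypotheses are. For $\lambda\ge1$ write
$$I_\lambda(a,t)=\int a(n)\,\psi\big(\lambda(Y(n)-t)\big)\,dn .$$

**Lemma 2** *Let $a_R$ be moderate and $\Phi:\mathbb R^m\to\mathbb R^p$ tempered, with $\sigma(D\Phi)\ge R^{-C}$ on the support of $a_R$. Then for every $s$,*
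$$\Big|\int a_R\,e^{\mathrm i\xi\cdot\Phi}dn\Big|\le R^{C_s}(1+|\xi|)^{-s}.$$
*The image of $a_R\,dn$ under $\Phi$ has a smooth density, and each of its derivatives is bounded by a power of $R$.*

**Lemma 3** *Let $a_R$ be moderate, with $|Y-t|+|\nabla Y|\ge R^{-C}$ on its support. Then $|I_\lambda(a_R,t)|\le R^{C_s}\lambda^{-s}$ for every $s$, where $C_s$ does not depend on $t$.*

**Lemma 4** *Assume (G1) and (G2). Let $z^*$ be a critical point of $f$ with $\Lambda=\{n:Z(n)=z^*\}\neq\emptyset$. Put $t^*=f(z^*)$ and $J=\det(DZ\,DZ^\top)^{1/2}$. There is a $\gamma\ne0$ such that for every moderate family*
$$\Big|I_\lambda(a_R,t^*)-\gamma\lambda^{-k/2}\int_\Lambda\frac{a_R}{J}\,d\mathcal H^{m-k}\Big|\le R^C\lambda^{-k/2-1},$$
*where $\mathcal H^{m-k}$ is surface measure on the manifold $\Lambda$.*

**Proof of Theorem 1.** Let $\zeta(t,n)$ be the value of $Z$ in the solution $X^{(j)}(t,n)$. It is tempered and does not depend on $b$. Put
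$$H(t,n)=f^b(\zeta(t,n))-t .$$
In the model with mechanism $f^b$, uniqueness of solutions gives
$$Z(n)=\zeta(Y(n),n),\qquad H(Y(n),n)=0.\tag{3}$$
We use that $\sigma$ is $1$-Lipschitz, and that $\sigma(QB)\le\|Q\|\sigma(B)$ for square $Q$.

*(i) Condition (G1).* Fix $l\in\{1,\dots,k\}$ and all coefficients except $\beta=(b_0,b_l)^\top$. For $x=(t,n,n')$ we can write
$$F_\beta(x):=\begin{pmatrix}H(t,n)\\H(t,n')\end{pmatrix}=Q(x)\beta+F_0(x),\qquad Q(x)=\begin{pmatrix}1&\zeta_l(t,n)\\1&\zeta_l(t,n')\end{pmatrix}.$$
On $\Omega=\{\det Q\ne0\}$ let $\rho=2+|x|+|\det Q|^{-1}$ and $\Phi=-Q^{-1}F_0$.

Every derivative of $\Phi$ is bounded by a power of $\rho$. Within distance $R^{-C}$ of a point with $\rho\le R$, the tempered function $\det Q$ changes by at most $1/(2R)$. Balls of this radius around a net of $\{\rho\le R\}$ give the covering required in Lemma 1.

Since $\Phi-\beta=-Q^{-1}F_\beta$, the product rule gives
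$$|\Phi-\beta|+\sigma(D\Phi)\le\rho^C\big(|F_\beta|+\sigma(DF_\beta)\big).$$
Testing $DF_\beta$ against a unit vector of $\mathbb R^2$ orthogonal to $\partial_tF_\beta$ gives
$$\sigma(DF_\beta)\le|\nabla_nH(t,n)|+|\nabla_nH(t,n')| .$$
By Lemma 1, for almost every $\beta$ there is thus a $C$ with
$$|H(t,n)|+|H(t,n')|+|\nabla_nH(t,n)|+|\nabla_nH(t,n')|\ge\rho^{-C}\quad\text{on }\Omega.\tag{4}$$
The set of $b$ for which (4) holds with some $C$ is a countable union of closed sets. By Fubini's theorem, almost every $b$ satisfies (4) for all $l$.

Fix such a $b$, and take $n,n'$ with $Z(n)\ne Z(n')$. Let $\eta$ be the left side of (G1), and let $R$ be the expression in brackets on its right side. Put $t=Y(n)$. By (3) and temperedness,
$$|\zeta(t,n')-Z(n')|\le R^{C_1}\eta .$$
If $\eta\ge R^{-C_1-2}$ we are done. Otherwise $|\zeta(t,n)-\zeta(t,n')|\ge1/(2R)$, so $\rho(t,n,n')\le R^C$ for a suitable $l$.

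Differentiating (3) gives $\nabla_nH=-\partial_tH\,\nabla Y$ at $(Y(n),n)$ and at $(Y(n'),n')$. Since $|t-Y(n')|\le\eta$, the left side of (4) is at most $R^C\eta$. Hence $\eta\ge R^{-C}$, which is (G1).

*(ii) Condition (G2).* Define $\Gamma:\mathbb R^{1+k}\to\mathbb R^{1+k}$ by
$$\Gamma(t,z)=\big(t-f(z)+z\cdot\nabla f(z),\ -\nabla f(z)\big).$$
Then $z^*$ is a critical point of $f^b$ with value $t^*$ exactly if $\Gamma(t^*,z^*)=b$. The Jacobian determinant of $\Gamma$ is $\pm\det\nabla^2f$. By Sard's theorem, for almost every $b$ all critical points of $f^b$ are nondegenerate.

Moreover, $\Gamma$ maps null sets to null sets. So for almost every $b$, all the pairs $(t^*,z^*)$ avoid any null set chosen independently of $b$.

We first let them avoid the exceptional set of Lemma 1 for $\Psi(t,n)=(t,\zeta(t,n))$ and $\rho=2+|(t,n)|$. Evaluating at $(Y(n),n)$ gives
$$|Y(n)-t^*|+|Z(n)-z^*|+\sigma\big(D\Psi(Y(n),n)\big)\ge(2+|n|)^{-C}.\tag{5}$$
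Because $Y=f^b(Z)$, the first term is at most $(2+|n|)^C|Z(n)-z^*|$.

For the third term, testing $D\Psi$ against the vectors $(-v\cdot\partial_t\zeta,\,v)$ shows $\sigma(D\Psi)\le\sigma(D_n\zeta)$. By (3),
$$D_n\zeta=\big(I-\partial_t\zeta\,\nabla f^b(Z)^\top\big)DZ .$$
So the third term is at most $(2+|n|)^C\sigma(DZ(n))$, and (5) implies (G2).

*(iii) Condition (G3).* Only this step uses the density condition of Definition 2. Let $i\notin\mathbf{PA}_j\cup\{j\}$. Let $\mathcal D$ be the closed set of $(t,n)$ at which $n\mapsto(\zeta,X_i^{(j)})(t,n)$ is not a submersion.

For fixed $t$, Sard's theorem shows that this map sends the section of $\mathcal D$ to a null set. By the density condition and $q>0$, the section is itself null for almost every $t$. So $\mathcal D$ is null. The coarea formula then gives
$$\mathcal H^{m-k}\big(\mathcal D\cap\Psi^{-1}(t,z)\big)=0\quad\text{for almost every }(t,z).$$
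By (ii), we may assume that each $(t^*,z^*)$ has this property and is a regular value of $\Psi$.

If $z^*$ is attained, $\Psi^{-1}(t^*,z^*)$ is a nonempty manifold of dimension $m-k$, so it contains a point outside $\mathcal D$. Submersions are open. Hence $X_i^{(j)}(t^*,\cdot)$ is not constant on $\{n:\zeta(t^*,n)=z^*\}$.

For $n$ in this set, $X^{(j)}(t^*,n)$ also solves the $j$th equation, because $f^b(z^*)=t^*$. It therefore equals $X(n)$, which proves (G3). None of the three conditions involves $q$. $\square$

From now on, $\kappa$ denotes a smooth cutoff with values in $[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. We take $R=\lambda^\varepsilon$, with $\varepsilon>0$ chosen last. For large $\lambda$ we have $R\ge2$ and $h\ge1/R$. Since $q$ is a Schwartz function, inserting the factor $\kappa(N/R)$ into any expectation below changes it by $O(\lambda^{-r})$ for every $r$.

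**Proof of Theorem 2.** The family
$$a_{R,x}(n)=\varphi\big((X_i(n)-x)/h\big)\,\kappa(n/R)\,q(n)$$
is moderate, uniformly in $x\in\mathbb R$ and $h\in[1/R,1]$. For every $r$, and uniformly in $x$ and $t$,
$$T_\lambda(x,t)=I_\lambda(a_{R,x},t)+O(\lambda^{-r}).$$

*(a)* Let $|x-x'|\ge3h$, and take $n$ and $n'$ in the supports of $a_{R,x}$ and $a_{R,x'}$. Since $X_i$ is a coordinate of $Z$, we have $|Z(n)-Z(n')|\ge h\ge1/R$. By (G1), for every $t$,
$$\big(|Y(n)-t|+|\nabla Y(n)|\big)+\big(|Y(n')-t|+|\nabla Y(n')|\big)\ge2R^{-C}.$$
So $|Y-t|+|\nabla Y|\ge R^{-C}$ holds throughout at least one of the two supports. Lemma 3 gives
$$S_\lambda(i,j)\le R^{C_{r+1}}\lambda^{-r-1}+O(\lambda^{-r}).$$
The exponent $C_{r+1}$ does not depend on $\varepsilon$. Choosing $\varepsilon=1/C_{r+1}$ proves (a).

*(b)* Let $z^*$ be an attained critical point. By (G3) there are $n_1,n_2\in\Lambda$ such that $x_1=X_i(n_1)$ and $x_2=X_i(n_2)$ differ. For large $\lambda$ we have $|x_1-x_2|\ge3h$.

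For $l=1,2$ the function $a_{R,x_l}/J$ is nonnegative on $\Lambda$. It is bounded below by a positive constant within distance $ch$ of $n_l$. Its integral over $\Lambda$ is therefore at least $ch^{m-k}\ge ch^m$.

Choose $\varepsilon$ so that the error in Lemma 4 is at most $\lambda^{-k/2-1/2}$. Then $|T_\lambda(x_l,t^*)|\ge c\lambda^{-k/2}h^m$ for both $l$ and all large $\lambda$. $\square$

Corollary 1 follows at once. Next, let $\theta$ be tempered and positive on $\Lambda$. Lemma 4, applied to $\theta(n)\kappa(n/R)q(n)$ with small $\varepsilon$, gives
$$\big|\mathbb E\big[\theta(N)\,\psi(\lambda(Y-t^*))\big]\big|\ge c\lambda^{-k/2}\quad\text{for large }\lambda.\tag{6}$$

**Proof of Corollary 2.** If the law of $Y$ had a nondegenerate Gaussian convolution factor, its characteristic function would decay faster than any power. This contradicts (6) with $\theta=1$. Hence the variance of $U$ is the largest variance of a Gaussian factor of the law of $Y+U$. Dividing characteristic functions recovers $\mathbb P^{(X_i,X_j)}$, and Theorem 2 applies. $\square$

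**Proof of Theorem 3.** Suppose the two laws agree. Let $z^*$ be an attained critical point, and let $x^*$ be its coordinate corresponding to $X_i$. The function
$$r(x)=\mathbb E\big(g(x,U)-x^*\big)^2$$
is strictly positive. Differentiation under the expectation shows that it is tempered.

Put $\theta=r(X_{\mathbf S})-(X_i-x^*)^2$. Equality of the laws gives $\mathbb E[\theta\mid X_{\mathbf S}]=0$. As $j\in\mathbf S$, the expectation in (6) vanishes for all $\lambda$. But on $\Lambda$ we have $X_i=x^*$ and hence $\theta>0$. This contradicts (6). $\square$

**Proof of Theorem 4.** Fix an antichain $\mathbf A$ and write $k=k_{\mathbf A}$. No parent of an element of $\mathbf A$ belongs to $\mathbf A$ or descends from it. So $Z_{\mathbf A}$ does not depend on the coefficients belonging to $\mathbf A$.

*(i) Lower bound.* Delete $\mathbf A$ and its descendants, and add one node $Y_{\mathbf A}=f_{\mathbf A}(Z_{\mathbf A})$. Its affine coefficients are a surjective linear function of those belonging to $\mathbf A$. By steps (i) and (ii) in the proof of Theorem 1, conditions (G1) and (G2) hold for almost all of these, whatever the other coefficients are.

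If a critical point is attained, then (6) and the Cauchy–Schwarz inequality give
$$c\lambda^{-k}\le\big|\mathbb E\,\psi(\lambda(Y_{\mathbf A}-t^*))\big|^2\le\|\chi\|_2^2\,W_\lambda(\mathbf A)$$
for large $\lambda$. The coefficients for which a critical point is attained but $\liminf\lambda^kW_\lambda=0$ form a Borel set. By Fubini's theorem it is null.

*(ii) Upper bound.* We average over the coefficients, as in Kaufman's [1968] proof of the projection theorem. Let them be independent and standard normal. Primes refer to an independent copy $N'$ of the noise, with the same coefficients. Integrating out the coefficients belonging to $\mathbf A$ gives
$$\mathbb E_b\big|\mathbb E\,e^{\mathrm i\omega Y_{\mathbf A}}\big|^2\le\mathbb E_b\,\mathbb E\exp\big(-\omega^2|Z_{\mathbf A}-Z'_{\mathbf A}|^2/2\big).$$

The integrand is a product of $k$ factors. Treat the parents $u$ of $\mathbf A$ in reverse topological order. Let $\beta$ be the coefficient of the first coordinate of $N_u$, and let $\Delta_u$ be the first coordinate of $N_u-N'_u$. Then $X_u-X_u'=d+\beta\Delta_u$, where neither $d$ nor the other remaining factors depend on $\beta$. Moreover,
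$$\mathbb E_\beta\exp\big(-\omega^2(d+\beta\Delta_u)^2/2\big)\le(1+\omega^2\Delta_u^2)^{-1/2}.$$
The factors belonging to noise coordinates of $Z_{\mathbf A}$ obey the same bound directly.

We are left with $k$ distinct coordinates $\Delta_1,\dots,\Delta_k$ of $N-N'$. Their joint density is at most $C\prod_l(1+|\Delta_l|)^{-2}$. For $\omega\ge2$ this gives
$$\mathbb E_b\big|\mathbb E\,e^{\mathrm i\omega Y_{\mathbf A}}\big|^2\le\mathbb E\prod_{l=1}^k(1+\omega^2\Delta_l^2)^{-1/2}\le C\Big(\frac{\log\omega}{\omega}\Big)^k .$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $W_\lambda\le\lambda^{-k}(\log\lambda)^{k+2}$ for all large powers of two. Finally, $W_\lambda\le W_{2^l}+2W_{2^{l+1}}$ for $2^l\le\lambda\le2^{l+1}$. Together with (i), this proves (2). $\square$

**Proof of Corollary 3.** Let $p(\mathbf A)=\#\bigcup_{v\in\mathbf A}\mathbf{PA}_v$. For scalar noise, $p(\mathbf A)=k_{\mathbf A}-\#\mathbf A$. Together with Theorem 2 this gives (i). The number in (ii) is $p(\{i\})+p(\{j\})-p(\{i,j\})$.

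For (iii), let $\mathbf O$ be the observed set. The number of parents whose observed children all lie in $\mathbf B\subseteq\mathbf O$ is $p(\mathbf O)-p(\mathbf O\setminus\mathbf B)$. Möbius inversion gives the number whose set of observed children is exactly $\mathbf B$. $\square$

## 4 Algorithm

Suppose we have $\ell$ i.i.d. observations of each pair and know a bound $K\ge k$. Let
$$M_\lambda(j)=\sup_t\big|\mathbb E\,\psi(\lambda(X_j-t))\big| .$$
A hat indicates that expectations are replaced by sample means.

**Algorithm 1** Finding the observed parents of $X_j$

1. Set $\lambda=\ell^{1/(2K+2)}$ and $\tau=\ell^{-1/4}$.
2. If $\hat M_\lambda(j)<\tau$, output "undecided".
3. Otherwise output all observed $i\ne j$ with $\hat S_\lambda(i,j)<\tau$.

**Proposition 1** *Let $j$ satisfy Assumption 1, and let $d$ variables be observed. For all sufficiently large $\ell$, the output equals the set of observed parents of $j$ with probability at least $1-Cd\,e^{-c\sqrt\ell}$.*

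**Proof.** We have $\tau=\lambda^{-(K+1)/2}$. By Theorem 2 and (6), for large $\ell$ we have $S_\lambda\le\tau/2$ for parents, $S_\lambda\ge2\tau$ for non-parents, and $M_\lambda\ge2\tau$.

Let $D$ be the supremum distance between the empirical and the true distribution function of a pair. Integration by parts in each variable gives
$$|\hat S_\lambda-S_\lambda|\le\|\varphi'\|_1\|\psi'\|_1D,\qquad|\hat M_\lambda-M_\lambda|\le\|\psi'\|_1D .$$
Kiefer [1961] proved that $\mathbb P(D>\delta)\le Ce^{-\ell\delta^2}$ for every bivariate distribution. Take $\delta=c\tau$ and sum over the pairs. $\square$

The sample size from which the bound applies depends on the model. It will be very large if all critical points lie far in the tails.

## 5 Examples

**Example 1: General position separates direct from indirect causes.** In both models of (1) we have $|\nabla Y|=2|Z|$, and Assumption 1 is easily checked. Theorem 2 tells them apart, although their univariate marginals agree.

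The second model can also be written as the single equation $Y=(X+N_M)^2/2+N_Y^2$, with parent $X$ and two-dimensional noise. This mechanism has a line of critical points and violates (G2). So no criterion can be correct for all smooth models. An indirect cause is recognized because it acts through a bottleneck, which a generic mechanism does not have.

**Example 2: Without critical points, pairs do not suffice.** Every nondegenerate, correlated bivariate Gaussian law arises from linear models with $X\to Y$, with $Y\to X$, with a hidden mediator and with a hidden confounder. Affine perturbations keep these models linear.

**Example 3: Feedback is allowed.** With standard normal noise and $|b_1|<1$, let
$$X_1=\tfrac12X_3+N_1,\qquad X_2=\cos X_1+N_2^2+b_0+b_1X_1+b_2N_2,\qquad X_3=\tfrac12X_2+N_3 .$$
The loop is a contraction with constant at most $\frac12$, so the solution is unique and tempered. The target $2$ is admissible, and its mechanism attains a critical point where $\sin x_1=b_1$ and $n_2=-b_2/2$. For almost all such $b$, the pairs show that $X_1$ is a direct cause of $X_2$ and that its ancestor $X_3$ is not.

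**Example 4: Gaussian process mechanisms have critical points.** On any DAG with scalar noise, draw the mechanisms independently from centred Gaussian processes with covariance $e^{-|z-z'|^2/2}+1+z\cdot z'$. Each is a stationary process plus an independent Gaussian affine function.

Almost surely the stationary part is analytic, tempered and of sublinear growth. So every $f_v(x,\cdot)$ is analytic and onto. Thus all targets are admissible and all argument values are attained.

The stationary part has full support in $C^\infty$ and is ergodic under shifts of the noise argument. Its shifts are therefore almost surely dense, so $f_{\mathbf A}$ has a local minimum for every antichain $\mathbf A$. Theorems 2–4 then apply with probability one.

## 6 Conclusion and Future Work

For almost every smooth mechanism that attains a critical point, being a direct cause is a property of a two-dimensional distribution. This remains true in the presence of hidden variables, feedback and smooth selection. In acyclic models, the strength of the singularities also counts the causes that were not measured.

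Three questions remain open. (1) Theorem 4 counts common parents only within antichains. It does not decide whether a cause and its effect share a hidden parent. (2) Inherited singularities should reveal ancestors that act through hidden mediators, but we have not proved this. (3) Proposition 1 is not uniform over models, and we have run no experiments. Finite-sample performance remains to be studied.

## Appendix

**Proof of Lemma 1** We use the following special case of the quantitative Sard theorem [Yomdin, 1983; Yomdin and Comte, 2004, Theorem 9.2].

> Let $\Phi$ map a ball of radius at most one in $\mathbb R^d$ smoothly to $\mathbb R^p$, with $p\le d$. Suppose its derivatives of orders $1,\dots,s$ have norm at most $L$, where $L\ge1$. For $0<\eta\le1$, the image of $\{\sigma(D\Phi)\le\eta\}$ is covered by at most $c(d,p,s)\,(L/\eta)^{p-1+d/s}$ balls of radius $\eta$.

If $p>d$, add dummy variables. With $s=2d$, the $\eta$-neighbourhood of this image has measure at most $cL^p\eta^{1/2}$.

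Let $E_{R,\eta}$ be the set of $y$ such that $|\Phi(x)-y|+\sigma(D\Phi(x))\le\eta$ for some $x$ with $\rho(x)\le R$. Summing over the covering balls shows that $E_{R,\eta}$ has outer measure at most $R^{C_0}\eta^{1/2}$.

Take $R=2^l$ and $\eta=R^{-2C_0-2}$. The measures are summable in $l$, so almost every $y$ lies outside these sets for all $l\ge l_0(y)$. Given $x$, use $l=\max\{l_0,\lceil\log_2\rho(x)\rceil\}$. Since $\rho\ge2$, we have $2^l\le\rho(x)^{l_0+2}$, and the claim follows. $\square$

**Proof of Lemma 2** Let $V_1,\dots,V_p$ be the columns of $D\Phi^\top(D\Phi\,D\Phi^\top)^{-1}$. On the support of $a_R$, each derivative of these vector fields is bounded by a power of $R$. They satisfy
$$V_l\cdot\nabla e^{\mathrm i\xi\cdot\Phi}=\mathrm i\xi_l\,e^{\mathrm i\xi\cdot\Phi}.$$
For $|\xi|\ge1$, integrate by parts $s$ times along the $V_l$ for which $|\xi_l|$ is largest. For $|\xi|<1$ the bound is trivial. Fourier inversion gives the statement on the density. $\square$

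**Proof of Lemma 3** Let $\eta=R^{-C}$. Write $a_R=a'+a''$ with $a'=a_R\,\kappa(4(Y-t)/\eta)$. Both parts are moderate, uniformly in $t$.

On the support of $a'$ we have $|Y-t|\le\eta/2$, and hence $|\nabla Y|\ge\eta/2$. Apply Lemma 2 at the frequencies $\lambda\omega$ and integrate against $\chi(\omega)e^{-\mathrm i\lambda\omega t}$.

On the support of $a''$ we have $|Y-t|\ge\eta/4$. Since $\psi$ is a Schwartz function, $|\psi(\lambda(Y-t))|\le c_s(\lambda\eta)^{-s}$ there. $\square$

**Proof of Lemma 4** By (G2) we can choose $\delta=R^{-C}$ with two properties. First, $z^*$ is the only critical point of $f$ within distance $2\delta$ of $z^*$. Second, $\sigma(DZ(n))\ge\delta$ whenever $|n|\le2R$ and $|Z(n)-z^*|\le2\delta$.

Write $a_R=a'+a''$ with $a'=a_R\,\kappa((Z-z^*)/\delta)$. Both parts are moderate.

Fix $n^*\in\Lambda$. Then $Y(n^*)=t^*$ and $\nabla Y(n^*)=0$. On the support of $a''$ we have $|Z-z^*|\ge\delta$, so (G1) with $n'=n^*$ gives the hypothesis of Lemma 3. Hence $a''$ contributes at most $R^C\lambda^{-k/2-1}$.

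By Lemma 2, the image of $a'\,dn$ under $Z$ has a smooth density $u$, whose derivatives are bounded by powers of $R$. It is supported within distance $2\delta$ of $z^*$. Since $Z$ is a submersion on the support of $a'$, the coarea formula gives
$$u(z^*)=\int_\Lambda\frac{a_R}{J}\,d\mathcal H^{m-k}.$$

The stationary phase theorem [Hörmander, 1983, Theorem 7.7.5] provides $\gamma_0\ne0$, $c$ and $s$, independent of $u$, such that for $\mu\ge1$
$$\Big|\int u(z)e^{\mathrm i\mu(f(z)-t^*)}dz-\gamma_0\,\mu^{-k/2}u(z^*)\Big|\le c\,\mu^{-k/2-1}\|u\|_{C^s}.$$
Put $\mu=\lambda\omega$ and integrate against $\chi(\omega)$. The claim follows with $\gamma=\gamma_0\int\chi(\omega)\omega^{-k/2}d\omega\neq0$. $\square$
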